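# Linear-Memory Randomized Scheduling under Fading Interference: A Logarithmic Threshold for Pruning Policies

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Pick-and-compare scheduling remembers one schedule and compares it with the output of a randomized algorithm that is optimal with probability at least $\delta$. When only the direct channels fade, each changing with probability $r$ per slot, the known throughput guarantee depends on $\kappa=r(1-\delta)/\delta$ but not on the number of links $N$. We ask what happens when the interference also fades. We consider SINR networks whose $N^2$ gains are independent finite-state Markov chains with arbitrary laws, with at most $N$ power levels per link, $\kappa\le1$, and $\delta\le1/2$. The standard policy can then lose all benefit of its memory once $N\kappa\to\infty$. We give a linear-memory policy that repairs its schedule by silencing links and loses only a fraction $\mathcal O(\sqrt\kappa+\kappa\ln N)$ of the capacity region. Among policies that hold one schedule and modify schedules only by silencing links, we show that the optimal worst-case loss is $\Theta(\min\{1,N\kappa,\sqrt\kappa+\kappa\ln N\})$. This class is therefore asymptotically throughput optimal exactly when $\kappa\ln N\to0$.**

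## I. INTRODUCTION

A wireless network can be stabilized throughout the interior of its capacity region by maximizing the sum of backlog-rate products in every slot [1]. This maximization is hard in general. Tassiulas [2] observed that over static channels it suffices to solve it occasionally, provided that the scheduler keeps the better of its old schedule and each new candidate.

Over fading channels the remembered schedule goes stale. Lotfinezhad, Liang, and Sousa [3] quantified this effect for their Linear-Memory Randomized Scheduling Policy (LM-RSP). Suppose that a candidate is within a factor $1-\zeta$ of optimal with probability at least $\delta$, that each link switches between ON and OFF with probability $r$, and that the conflicts between links are fixed. They showed that LM-RSP attains a fraction of the capacity region arbitrarily close to

$$\frac{1-\zeta}{1+\kappa},\qquad\text{where }\ \kappa=\frac{1-\delta}{\delta}\,r.\tag{1}$$

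As they point out, the size of the network does not enter (1).

The reason is that, under fixed conflicts, the rate of a scheduled link depends on a single channel. The general model of [3], however, has a full matrix of fading channels. When rates are determined by the signal-to-interference-plus-noise ratio (SINR), each rate depends on $N$ of them. Moreover, a schedule is chosen after the gains are seen, so it may rely on many interferers being in a fade at once. This leads to two questions:

- *Does a guarantee independent of $N$ survive when the interference fades?*
- *If not, how slowly must the gains change for one remembered schedule to remain useful?*

We answer them for independent Markovian gains, with $\kappa\le1$, $\delta\le1/2$, and at most $N$ power levels per link. For this summary, let $\zeta=0$.

*First*, the guarantee fails for LM-RSP. On a simple network its fraction falls to at most $\delta+o(1)$ when $N\kappa\to\infty$. The fraction $\delta$ is available with no memory at all.

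*Second*, the dependence on $N$ can be reduced exponentially. Our Pick-Prune-and-Compare (PPC) policy silences a few links of each candidate to create interference margins, and silences more as the gains change. It stores $\mathcal O(N)$ numbers, needs no knowledge of the fading laws beyond $r$, and loses a fraction $\mathcal O(\sqrt\kappa+\kappa\ln N)$ of the capacity region. No geometric assumption is made.

*Third*, the logarithm cannot be removed by any *pruning policy*, meaning one that holds a single schedule and modifies schedules only by silencing links. We determine the optimal worst-case loss of this class up to absolute constants.

Section II reviews related work. Sections III and IV describe the model and the policy. Sections V and VI state the results on stability and delay, and Section VII concludes. The proofs are in the appendices.

## II. RELATED WORK

The closest work is [3], from which we take the model of the randomized algorithm. Its general stability theorem is expressed through the average loss that the stored schedule suffers in one slot. That loss is evaluated there for fixed conflicts. For fading interference, the immediate estimate replaces $r$ by $Nr$, and we show that LM-RSP can indeed break down at that scale.

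Storing a schedule for every channel state restores throughput optimality, but requires exponential memory [4]. Over static channels, the comparison has been refined by merging the old schedule with the candidate [5], [6]. Pick-and-compare has also been applied to power allocation under SINR interference [7], including over time-varying channels [8]. To our knowledge, none of these works determines how the tolerable fading rate scales with $N$.

Discarding links to strengthen the remaining signals is a standard device in SINR algorithms [9], as is random sparsification [11]. Rayleigh fading is compared with the non-fading model in [10] and [11], up to factors $\mathcal O(\log^*N)$ and $\mathcal O(1)$, for schedulers that do not observe the temporal fading. Our benchmark observes every gain, and we seek a factor that tends to one.

The term $\sqrt\kappa$ is related to Peres's theorem [12] that a weighted majority of uniform random bits changes with probability $\mathcal O(\sqrt r)$ under noise of rate $r$. That theorem concerns a function fixed in advance, so it does not cover schedules selected from the realized gains. Our logarithmic lower bound builds on the classical behavior of independent sets in random graphs [13]. We also use a standard greedy method for minimum knapsack problems (see [14]) and the Poisson equation for Markov chains [15].

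## III. SYSTEM MODEL

### A. Queueing

There are $N\ge3$ one-hop links, and time is slotted. The channel state is a matrix $\mathbf s=(s_{lj})$, where $s_{lj}\ge0$ is the gain from transmitter $j$ to receiver $l$.

A *schedule* is a power vector $\mathbf I$ with $I_l\in\{0\}\cup\mathcal P_l$, where $\mathcal P_l$ contains at most $Q$ positive levels. Link $l$ is *active* if $I_l>0$, and *silencing* it sets $I_l=0$. The set $\mathcal I$ of admissible schedules is arbitrary, except that it is closed under silencing. The interference and the rate of link $l$ are

$$Z_l(\mathbf s,\mathbf I)=\sum_{j\ne l}s_{lj}I_j,\qquad D_l(\mathbf s,\mathbf I)=F_l\big(s_{ll},I_l,Z_l(\mathbf s,\mathbf I)\big).$$

Here $F_l$ takes values in $[0,D_{max}]$, vanishes when $I_l=0$, and is nonincreasing in its last argument. This includes SINR thresholds, adaptive modulation, and Shannon rates.

We often write time as a subscript. With $\mathbf D_t=\mathbf D(\mathbf s_t,\mathbf I_t)$, the queues evolve from a fixed $\mathbf X_0$ by

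$$\mathbf X_{t+1}=[\mathbf X_t-\mathbf D_t]^++\mathbf A_t .$$

The arrivals are i.i.d. over time and independent of the channels. They have mean $\mathbf a$, and each coordinate has second moment at most $A_{max}^2$. The scheduler observes $\mathbf X_t$ and $\mathbf s_t$ before choosing $\mathbf I_t$.

### B. Channel State Process

The $N^2$ gains are independent, stationary, irreducible, aperiodic Markov chains on finite sets. Their laws may differ, and constant gains are allowed. From any state, each gain changes in one slot with probability at most $r\in(0,1/2]$. Let $\mathcal S$, $P$, and $\pi$ be the state space, transition matrix, and stationary law of $\mathbf s_t$.

## IV. SCHEDULING POLICY

### A. The Randomized Algorithm

Let $W_t=\max_{\mathbf I\in\mathcal I}\mathbf X_t\cdot\mathbf D(\mathbf s_t,\mathbf I)$. In each slot, a causal algorithm $A$ supplies a candidate $\mathbf I^r_t\in\mathcal I$. We assume only the first of the two properties imposed in [3], with $0<\delta<1$.

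**Property 1.** *Given the past and $(\mathbf X_t,\mathbf s_t)$, with probability at least $\delta$ the candidate satisfies $\mathbf X_t\cdot\mathbf D(\mathbf s_t,\mathbf I^r_t)\ge(1-\zeta)W_t$.*

*Plain pick-and-compare* transmits whichever of $\mathbf I_{t-1}$ and $\mathbf I_t^r$ has the larger backlog-rate product. LM-RSP randomizes this choice. For every setting of its parameters, it accepts a candidate that is at least as good as $\mathbf I_{t-1}$ with probability at least $1/2$.

### B. Operation of PPC

For $x\ge0$, put $c_\tau(x)=\min\{1,x/\tau\}$ if $\tau>0$, and $c_0(x)=\mathbf 1_{x>0}$. These functions are nondecreasing and subadditive. If link $l$ has an interference margin $\tau_l$, its *exposure* is

$$e_l(\mathbf s,\mathbf I)=\sum_{j\ne l}c_{\tau_l}(s_{lj}I_j).$$

Thus each interferer is counted by its size relative to the margin, and never more than once.

PPC stores one *record*. This consists of a schedule $\mathbf I$ and five numbers for each active link: a direct gain $g_l$, an interference budget $b_l$, a margin $\tau_l$, an initial exposure $\bar e_l$, and a *credit* $u_l$. Of these, only the credit changes after the record is created. The record is *valid* at $\mathbf s$ if every active link satisfies

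$$s_{ll}=g_l,\qquad 0<u_l\le1-8\kappa\bar e_l,\tag{2}$$

$$Z_l(\mathbf s,\mathbf I)+u_l\tau_l\le b_l,\qquad e_l(\mathbf s,\mathbf I)+u_l\le\bar e_l+1.\tag{3}$$

An active link has *promised rate* $d_l=F_l(g_l,I_l,b_l)$ and *score* $v_l=u_ld_l$. For silent links we put $d_l=v_l=\bar e_l=0$. Validity implies

$$0\le v_l\le d_l\le D_l(\mathbf s,\mathbf I),\qquad 8\kappa\bar e_ld_l\le d_l-v_l.\tag{4}$$

PPC starts with the all-silent record. In a slot with state $\mathbf s$ and backlog $\mathbf X$, it takes three steps.

*Pick.* Silence each link of $\mathbf I^r$ independently with probability $\epsilon=\sqrt{16\kappa/(1+16\kappa)}$, and call the result $\mathbf J$. For each link active in $\mathbf J$, set

$$g_l=s_{ll},\quad b_l=Z_l(\mathbf s,\mathbf I^r),\quad\tau_l=b_l-Z_l(\mathbf s,\mathbf J),\quad\bar e_l=e_l(\mathbf s,\mathbf J),\quad u_l=1-8\kappa\bar e_l .$$

Then silence the links with $u_l\le0$. This gives a valid candidate record.

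*Prune.* Now consider the stored record. Put $w_j=X_jd_j$ and $w(\mathcal K)=\sum_{j\in\mathcal K}w_j$. For an active link $l$ and a set $\mathcal K$ of other active links, let $\mathbf I^{-\mathcal K}$ be $\mathbf I$ with $\mathcal K$ silenced. The violations of (3) that would remain are measured by

$$\eta_l(\mathcal K)=c_{\tau_l}\big([Z_l(\mathbf s,\mathbf I^{-\mathcal K})+u_l\tau_l-b_l]^+\big),$$

$$\eta'_l(\mathcal K)=c_1\big([e_l(\mathbf s,\mathbf I^{-\mathcal K})+u_l-\bar e_l-1]^+\big).$$

For each $l$, find sets $\mathcal K_l$ and $\mathcal K_l'$ that minimize, within a factor of two,

$$w(\mathcal K)+w_l\eta_l(\mathcal K)\qquad\text{and}\qquad w(\mathcal K)+w_l\eta'_l(\mathcal K),\tag{5}$$

respectively. Reduce $u_l$ by $\eta_l(\mathcal K_l)+\eta_l'(\mathcal K_l')$. Then silence every link that belongs to one of the chosen sets, has $u_l\le0$, or has $s_{ll}\ne g_l$.

For a surviving link, both reductions are less than one, so they remove the violations completely. Silencing further links only decreases $Z_l$ and $e_l$. The pruned record is therefore valid.

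*Compare.* Keep whichever of the two records has the larger value of $\mathbf X\cdot\mathbf v$, and transmit its schedule.

### C. Complexity of PPC

By Lemma 1, each problem in (5) takes $\mathcal O(N^2)$ operations. Apart from the call to $A$, PPC uses $\mathcal O(N^3)$ operations per slot and stores $\mathcal O(N)$ numbers. In particular, it does not store the previous gain matrix. It needs $\kappa$ and the functions $F_l$, but neither $\pi$ nor $\mathbf a$.

## V. STABILITY REGION

### A. Key Definitions

The capacity region $\Gamma$ consists of the nonnegative vectors dominated by a point of

$$\sum_{\mathbf s\in\mathcal S}\pi(\mathbf s)\,\mathrm{conv}\{\mathbf D(\mathbf s,\mathbf I):\mathbf I\in\mathcal I\}.$$

A policy *attains the fraction* $\theta$ if, for every load $\varsigma<1$ and every $\mathbf a\in\varsigma\theta\Gamma$,

$$\overline X:=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\|\mathbf X_t\|_1<\infty .$$

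Let $M_l(\mathbf s)=\max_{\mathbf I\in\mathcal I}D_l(\mathbf s,\mathbf I)$. The maximum is reached with all other links silent, so $M_l$ depends only on $s_{ll}$. By time sharing, $\mathbf m=\mathbb E_\pi[\mathbf M]/N$ lies in $\Gamma$. As in [3], we assume $\nu=\min_l\mathbb E_\pi M_l>0$.

A *pruning policy* is a causal policy that holds one schedule, initially all-silent. In each slot, both the schedule it transmits and the schedule it holds next are obtained by silencing links, possibly none, of the held schedule or of the candidate. Its computation and auxiliary memory are unrestricted. Plain pick-and-compare, LM-RSP, and PPC are pruning policies.

Let $\theta^*=\theta^*(N,r,\delta)$ be the supremum of the $\theta$ with the following property: for every network of Section III with $Q\le N$, and every algorithm satisfying Property 1 with $\zeta=0$, some pruning policy attains $\theta$.

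### B. Theorems on Stability Region

Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

**Theorem 1.** *Suppose $\kappa\le1$ and $1-\zeta\ge1/N$. On every network of Section III, and with every algorithm satisfying Property 1, PPC attains the fraction*

$$\theta=\frac{1-\zeta}{1+C\big(\sqrt\kappa+\kappa\ln(NQ)\big)}.\tag{6}$$

The condition on $\zeta$ is mild, since the best single-link schedule already meets it. The next theorem describes the situation without pruning. Its part (a) is the argument of [3] with $Nr$ in place of $r$.

**Theorem 2.**

(a) *Under Property 1, plain pick-and-compare attains $(1-\zeta)\max\{\delta,1/(1+N\kappa)\}$.*

(b) *If $\delta\le1/2$, there are a network with $Q=1$ and an algorithm with $\zeta=0$ for which LM-RSP attains no fraction larger than*

$$\delta+\frac{4}{(N-1)\kappa}+2e^{-(N-1)/8}.\tag{7}$$

**Theorem 3.** *If $\delta\le1/2$ and $\kappa\le1$, then*

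$$c\,\ell\le1-\theta^*\le C\,\ell,\qquad\text{where }\ \ell=\min\{1,\ N\kappa,\ \sqrt\kappa+\kappa\ln N\}.\tag{8}$$

*Moreover,*

$$\delta\le\theta^*\le\delta+\frac{C}{\sqrt{\kappa\ln N}}.\tag{9}$$

The proofs are given in Appendix A.

### C. Insights into the Stability Region

Theorem 3 immediately gives the following threshold.

**Corollary 1.** *Along any sequence of parameters with $\delta\le1/2$ and $\kappa\le1$, we have $\theta^*\to1$ if and only if $\kappa\ln N\to0$. If $\kappa\ln N\to\infty$, then $\theta^*-\delta\to0$.*

One may read $1/\kappa$ as the number of successful runs of $A$ during the lifetime of a single gain. Under fixed conflicts, a large constant number suffices for nearly full throughput. Under fading interference, LM-RSP may need order $N$, while order $\ln N$ is necessary and sufficient for pruning policies.

For example, let $\kappa=N^{-1/2}$, $\zeta=0$, and $\delta\to0$. Then LM-RSP attains a vanishing fraction on the network of Theorem 2. In contrast, PPC attains $1-\mathcal O(N^{-1/4})$ on every network with $Q\le N$.

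The two terms in (6) have different causes. The term $\sqrt\kappa$ is the price of margins. Silencing a fraction $\epsilon$ of the links leaves an expected exposure $\mathcal O(1/\epsilon)$, whatever the gains are. The resulting loss is of order $\epsilon+\kappa/\epsilon$.

The term $\kappa\ln N$ is the price of opportunism. By choosing among polynomially many links and powers, an optimizer can make each link depend on about $\ln N$ favorable fades. Lemma 3 shows that, on average over any set of links, it can arrange no more than a constant multiple of this. One heavily weighted link may still depend on $N$ fades, and this is what defeats LM-RSP. The pruning step protects such a link by silencing its lighter interferers.

## VI. DELAY PERFORMANCE

Let $T=\sum_{k\ge0}\max_{\mathbf s}\|P^k(\mathbf s,\cdot)-\pi\|_{TV}$.

**Theorem 4.** *Under the assumptions of Theorem 1, let $\mathbf a\in\varsigma\theta\Gamma$ with $\varsigma<1$ and $\theta$ as in (6). Then PPC satisfies*

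$$\overline X\le C'\,\frac{N^2(\delta^{-1}+NT)}{(1-\varsigma)\theta\nu},\tag{10}$$

*where $C'$ depends only on $D_{max}$ and $A_{max}$.*

Little's law converts (10) into a delay bound. If each gain is constant or is a symmetric two-state chain with flip probability $r$, then

$$T\le\sum_{k\ge0}\min\{1,N^2(1-2r)^k\}=\mathcal O(r^{-1}\ln N).$$

The bound is then linear in each of $1/r$, $1/\delta$, and $1/(1-\varsigma)$.

## VII. CONCLUSION

The size-independent guarantee of pick-and-compare scheduling does not extend to fading interference. For independent Markovian gains, silencing links reduces the dependence on the network size from linear to logarithmic, and no pruning policy does better in the worst case. Our constants are large and have not been optimized. The converse does not apply to schedulers that construct new schedules without the help of $A$. Correlated gains, and gains that move slightly in every slot, remain to be studied.

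## APPENDIX A
## PROOFS OF THEOREMS 1–4

The lemmas used here are stated and proved in Appendix B. We write $\mathbb E_t$ for the expectation given everything up to the end of slot $t$, including $\mathbf X_{t+1}$. We also put $L=50\ln(NQ)$.

*Proof of Theorems 1 and 4.* Let $\mathbf X=\mathbf X_{t+1}$, and let $\mathbf v_t,\mathbf d_t,\bar e_l$ belong to the record kept in slot $t$. Let $\mathbf v^-$ and $\mathbf v^r$ be the scores of the pruned and candidate records in slot $t+1$. Put

$$G=\frac{1-\zeta}{1+65\sqrt\kappa}.$$

The comparison gives $\mathbf X\cdot\mathbf v_{t+1}=\mathbf X\cdot\mathbf v^-+[\mathbf X\cdot\mathbf v^r-\mathbf X\cdot\mathbf v^-]^+$. By Lemma 2, a candidate that satisfies the inequality in Property 1 has expected weighted score at least $GW_{t+1}$. Since $\mathbf v^-$ does not depend on the candidate, Jensen's inequality yields

$$\mathbb E_t[\mathbf X\cdot\mathbf v_{t+1}]\ge(1-\delta)\,\mathbb E_t[\mathbf X\cdot\mathbf v^-]+\delta G\,\mathbb E_tW_{t+1}.\tag{11}$$

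By Lemma 4, the identity $(1-\delta)r=\delta\kappa$, and (4),

$$\begin{aligned}(1-\delta)\,\mathbb E_t[\mathbf X\cdot(\mathbf v_t-\mathbf v^-)]&\le\delta\kappa\sum_lX_ld_l\big(8\bar e_l+9+4L+4\beta(\mathbf s_t)\big)\\&\le\delta\,\mathbf X\cdot(\mathbf d_t-\mathbf v_t)+\delta\kappa\big(9+4L+4\beta(\mathbf s_t)\big)\mathbf X\cdot\mathbf d_t.\end{aligned}$$

Substitute this into (11), and use $\mathbf d_t\le\mathbf D_t\le\mathbf M(\mathbf s_t)$. We obtain

$$\mathbb E_t[\mathbf X_{t+1}\cdot(\mathbf v_{t+1}-\mathbf v_t)]\ge\delta G\,\mathbb E_tW_{t+1}-\delta\,\mathbf X_{t+1}\cdot\big(B\mathbf D_t+\boldsymbol\xi(\mathbf s_t)\big),\tag{12}$$

where $B=1+\kappa(9+4L)$ and $\boldsymbol\xi=4\kappa\beta\mathbf M$.

The function $\beta$ depends only on the cross gains, and $\mathbf M$ only on the direct gains. By independence, $\mathbb E_\pi\boldsymbol\xi\le H\mathbf m$ with $H=4\kappa N^{-13}$. Since $G\ge1/(66N)$, we have $H\le\kappa G/2$. Lemma 5 now gives stability and (10) for the fraction

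$$\frac{G-H}{B}\ge\frac{1-\zeta}{(1+65\sqrt\kappa)(1+\kappa)\big(1+\kappa(9+4L)\big)}.$$

For $\kappa\le1$ and a suitable $C$, this is at least (6). $\square$

*Proof of part (a) of Theorem 2.* Take $\mathbf v_t=\mathbf D_t$ and $\mathbf v^-=\mathbf D(\mathbf s_{t+1},\mathbf I_t)$. Then (11) holds with $G=1-\zeta$. A given row of the gain matrix changes with probability at most $p=\min\{1,Nr\}$, so $\mathbb E_t\mathbf v^-\ge(1-p)\mathbf v_t$. Hence (12) holds with $B=1+p(1-\delta)/\delta$ and $\boldsymbol\xi=\mathbf0$. Apply Lemma 5. $\square$

In the constructions below, direct gains equal one and unspecified cross gains equal zero. Powers lie in $\{0,1\}$ and all schedules are admissible unless stated otherwise. A *fading* gain is a symmetric Markov chain on $\{0,1\}$, and $q_k$ is the probability that it differs from its value $k$ slots earlier. We use the fact that a set of queues is unstable if its long-run expected total service is less than its total arrival rate.

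*Proof of part (b) of Theorem 2.* Let the gains $s_{1j}$, $j\ge2$, fade with flip probability $r$. An active link has rate one if it receives no interference, and rate zero otherwise.

Consider two schedules. The first activates link 1 and all $j$ with $s_{1j}=0$. The second activates every link except 1. For every backlog, one of them is optimal. The first also shows that $(1,\frac12,\dots,\frac12)\in\Gamma$.

Let $A$ return each of these schedules with probability $\delta$, and the all-silent schedule otherwise. This algorithm ignores the backlog, so it also satisfies the continuity property assumed in [3].

Given the entire channel path and the past, LM-RSP accepts a candidate in each slot with probability at least $\delta/2$. For link 1 to be served in slot $t$, three things must happen for some $k\ge0$:

- the first schedule is offered in slot $t-k$;
- no later candidate is accepted;
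- no gain $s_{1j}$ equals $0$ at $t-k$ and $1$ at $t$.

The probability that link 1 is served is therefore at most

$$\sum_{k\ge0}\delta(1-\delta/2)^k(1-q_k/2)^{N-1}.$$

Here $q_k=\frac12(1-(1-2r)^k)\ge\min\{rk/2,1/4\}$, so the last factor is at most $e^{-(N-1)rk/4}+e^{-(N-1)/8}$. Summing, and using $\delta/r\le1/\kappa$, gives (7). $\square$

*Proof of Theorem 3.* The upper bound in (8) and the inequality $\theta^*\ge\delta$ follow from Theorems 1 and 2(a).

For the converses, let $A$ toss an independent coin in each slot. With probability $\delta$ it succeeds and returns an optimal schedule. Otherwise it returns the all-silent schedule. We allow the policy to adopt *any* admissible schedule at each success, so the proof also covers merging and every choice of fade margin. Until the next success, the policy can only silence links of that schedule.

Let $K$ be the time since the last success. It is independent of the channels, and $\Pr(K=k)=\delta(1-\delta)^k$ for $k\le t$. Let the fading gains have flip probability $\sigma\delta\le r$, where $\sigma\le\kappa/4$ will be chosen below. Then

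$$\tfrac\sigma2\min\{\delta k,1\}\le q_k\le\sigma\delta k.\tag{13}$$

Put $k_0=\lfloor1/\delta\rfloor$. Since $(1-\delta)^{k_0}\in[\frac14,\frac34]$, for large $t$ we have

$$\Pr(k_0\le K<2k_0)\ge\tfrac3{16},\qquad\text{and }\ \tfrac\sigma4\le q_K\le2\sigma\ \text{ on this event.}\tag{14}$$

*1) The cost of margins.* Take $\sigma=\kappa/4$ and $n=\min\{\lfloor N/3\rfloor,\lfloor\kappa^{-1/2}\rfloor\}$. There are $n$ links of each of three kinds.

- A *source* has rate $2n$ when active. Its gain to every victim fades.
- *Victim* $i$ has rate $2n$ when it is active and its interference is at most $2n$. Otherwise its rate is zero.
- *Filler* $i$ has power $p_i\in\{0,\dots,2n\}$, rate $p_i$, and gain one to victim $i$.

Here and in the next construction, leftover links are isolated, receive no traffic, and are ignored.

Let $Y_i\le n$ be the number of fading gains into victim $i$ that equal one. Activating all links with $p_i=2n-Y_i$ gives the total rate

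$$R=4n^2+\sum_i(2n-Y_i),\qquad\mathbb ER=\tfrac{11}2n^2.$$

Call $R$ minus the transmitted total rate the *deficit*.

Suppose that $m$ sources are silent and $m'$ victims are unserved. A served victim requires $p_i\le2n-Y_i+m$, and in every case $p_i\le2n-Y_i+n$. The deficit is thus at least

$$2n(m+m')-nm-nm'=n(m+m').$$

If $m=m'=0$, the deficit equals $\sum_i(2n-Y_i-p_i)$, and every term is nonnegative.

Let $\hat p_i$ be the filler power adopted at the last success, and define the slack $z_i=2n-Y_i-\hat p_i$. The transmitted power $p_i$ is either $\hat p_i$ or $0$, and $2n-Y_i\ge n$. The preceding paragraph therefore gives two bounds. The deficit is at least $n$ if some slack is negative, and it is always at least the number of positive slacks.

Condition on $K=k\in[k_0,2k_0)$ and write $q=q_k$, so that $n^2q\le1/2$. With probability at least $1/2$, at least $n^2/2$ fading gains were zero at time $t-k$. On that event, one of two cases held at time $t-k$.

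- At least $n/4$ slacks were positive. The gain matrix at time $t$ is the same with probability at least $1/2$. The expected deficit is then at least $n/8\ge n^3q/8$.
- The victims with nonpositive slack had at least $n^2/4$ zero fading gains. With probability at least $\frac{n^2}4q(1-q)^{n^2-1}\ge n^2q/8$, exactly one gain differs at time $t$, and it is one of these. This makes a slack negative, so the expected deficit is again at least $n^3q/8$.

By (14), the expected deficit is at least $cn^3\sigma$ for all large $t$. Since $\Gamma$ contains a vector with total rate $\frac{11}2n^2$,

$$1-\theta^*\ge cn\sigma\ge c\min\{N\kappa,\sqrt\kappa\}.\tag{15}$$

*2) The cost of opportunism.* Let $N\ge N_0$, a large absolute constant. Form $n=\lfloor\frac12\log_2N\rfloor$ ordered cells of $\lfloor N/n\rfloor$ links each. A schedule is admissible if it activates at most one link per cell. The gain $s_{lj}$ fades whenever the cell of $j$ precedes that of $l$. An active link has rate one if it receives no interference, and rate zero otherwise.

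Select interference-free links greedily, cell by cell. A cell has no such link with probability at most $(1-2^{-n})^{\lfloor N/n\rfloor}\le1/N$. Hence $\Gamma$ contains a vector with total rate at least $n(1-1/N)$.

The schedule adopted at the last success has at most $n$ links. Enlarge it to one link per cell. Given $K=k\ge1$ and the history through that success, each pair of these links is joined at time $t$ by a nonzero gain, independently and with probability at least $q_k$. The served links form an independent set in this graph. The expected service is therefore at most $\alpha(q_k)$, where $\alpha(q)$ is the expected independence number of the random graph $G(n,q)$.

An independent set omits an endpoint of every isolated edge. For $nq\le1/4$, this gives

$$n-\alpha(q)\ge\binom n2q(1-q)^{2n-4}\ge n^2q/8.$$

Take $\sigma=\min\{\kappa/4,1/(8n)\}$. Then (14) yields $\theta^*(1-1/N)\le1-cn\sigma$. If $\kappa\ge(\ln N)^{-2}$, then $n\sigma\ge c/\ln N$, which dominates $1/N$. In that case,

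$$1-\theta^*\ge c\min\{1,\kappa\ln N\}.$$

Together with (15), this proves the lower bound in (8). If instead $\kappa<(\ln N)^{-2}$ or $N<N_0$, then $\kappa\ln N\le C\sqrt\kappa$, and (15) alone suffices.

It remains to prove the upper bound in (9), which is trivial for $N<N_0$. Take $\sigma=\kappa/4$. With $m=\lceil2\sqrt{n/q}\rceil$, the graph $G(n,q)$ has an independent set larger than $m$ with probability at most $2^ne^{-qm^2/2}\le1/n$. Thus $\alpha(q)\le2\sqrt{n/q}+2$. By (13),

$$\sum_{k\ge1}\delta(1-\delta)^kq_k^{-1/2}\le\sqrt{2/\sigma}\,\Big(1+\sum_{1\le k\le1/\delta}\sqrt{\delta/k}\Big)\le3\sqrt{2/\sigma}.$$

The event $K=0$ has probability $\delta$ and allows service at most $n$. Therefore

$$\theta^*(1-1/N)\le\delta+6\sqrt{2/(n\sigma)}+2/n,$$

which implies (9). $\square$

## APPENDIX B
## LEMMAS

**Lemma 1.** *Each expression in (5) can be minimized within a factor of two using $\mathcal O(N^2)$ operations and $\mathcal O(N)$ storage.*

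*Proof.* Each expression has the form $w(\mathcal K)+\psi(x(\mathcal K))$, where $x(\mathcal K)=\sum_{j\in\mathcal K}x_j$, all $x_j\ge0$, and $\psi\ge0$ is nonincreasing. Discard the links with $x_j=0$, and sort the others by increasing $w_j/x_j$. For each $i$, try every prefix of the sublist $\{j:w_j\le w_i\}$. Also try the empty set.

Suppose that an optimal set $\mathcal K^*$ is nonempty, and let $i$ be its heaviest member. In the corresponding sublist, take the shortest prefix $\mathcal K$ with $x(\mathcal K)\ge x(\mathcal K^*)$. By the ordering, this prefix without its last member has weight at most $w(\mathcal K^*)$. Its last member has weight at most $w_i\le w(\mathcal K^*)$. So $w(\mathcal K)\le2w(\mathcal K^*)$, while its value of $\psi$ is no larger. $\square$

**Lemma 2.** *Let $\kappa\le1$. For every $\mathbf s$ and $\mathbf I^r$, the score of the candidate record satisfies $\mathbb E\mathbf v^r\ge\mathbf D(\mathbf s,\mathbf I^r)/(1+65\sqrt\kappa)$.*

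*Proof.* Fix a link $l$ active in $\mathbf I^r$, and condition on its being active in $\mathbf J$. Let $j$ range over the other links with $x_j:=s_{lj}I^r_j>0$. The margin $\tau_l$ is the sum of the silenced $x_j$. Let $\tau^{(j)}$ be this sum with $j$ excluded, so that $\tau^{(j)}$ is independent of the coin of $j$. Since $c_\tau(x)\le2x/(x+\tau)$,

$$\mathbb E\bar e_l\le2(1-\epsilon)\sum_j\mathbb E\frac{x_j}{x_j+\tau^{(j)}}=\frac{2(1-\epsilon)}{\epsilon}\,\mathbb E\sum_{j\text{ silenced}}\frac{x_j}{\tau_l}\le\frac{2(1-\epsilon)}\epsilon .$$

Now remove the conditioning, and put $\mu=16\kappa$. The promised rate is $D_l(\mathbf s,\mathbf I^r)$, and the expected score is at least this rate times

$$(1-\epsilon)-\frac{\mu(1-\epsilon)^2}\epsilon=\frac1{1+2\mu+2\sqrt{\mu(1+\mu)}}\ge\frac1{1+65\sqrt\kappa}.\qquad\square$$

The next lemma holds for all schedules simultaneously. This is what allows the stored schedule to depend on the gains in an arbitrary way.

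A *pattern* $\omega$ consists of a nonempty set $\mathcal A$ of links, together with a power $I_j\in\mathcal P_j$ and a threshold $z_j\ge0$ for each $j\in\mathcal A$. Define

$$n_\omega(\mathbf s)=\#\{(l,j)\in\mathcal A^2:\ l\ne j,\ s_{lj}I_j>z_l\},$$

$$\Lambda(\mathbf s,\mathbf h)=\max_\omega\frac{[n_\omega(\mathbf h)-2n_\omega(\mathbf s)]^+}{|\mathcal A|}.$$

Note that $\Lambda\le N$, and that $\Lambda$ depends only on the cross gains.

**Lemma 3.** *If $\mathbf s$ and $\mathbf h$ each have law $\pi$, with any joint distribution, then $\Pr(\Lambda(\mathbf s,\mathbf h)>L)\le N^{-15}$.*

*Proof.* Sets of size one contribute nothing. Fix a set $\mathcal A$ of size $k\ge2$ and its powers.

For $l\in\mathcal A$, we may restrict $z_l$ to zero and the finitely many possible values of $s_{lj}I_j$. Divide these thresholds into at most $N$ classes, according to the integer part of

$$\sum_{j\in\mathcal A\setminus\{l\}}\Pr(s_{lj}I_j>z_l).$$

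Fix one class for each $l$. Let $U$ be $n_\omega(\mathbf h)$ at the smallest thresholds of these classes, and let $V$ be $n_\omega(\mathbf s)$ at the largest. Every pattern within the classes satisfies $n_\omega(\mathbf h)-2n_\omega(\mathbf s)\le U-2V$. Also, $\mathbb EU\le\mathbb EV+k$.

Each of $U$ and $V$ is a sum of independent indicators. By the Cauchy–Schwarz inequality,

$$\mathbb E(3/2)^{(U-2V)/2}\le\big(\mathbb E(3/2)^U\,\mathbb E(4/9)^V\big)^{1/2}\le\exp\big(\tfrac14\mathbb EU-\tfrac5{18}\mathbb EV\big)\le e^{k/4}.$$

Since $\frac12\ln\frac32>\frac15$, Markov's inequality gives $\Pr(U-2V>Lk)\le\big(e^{1/4}(NQ)^{-10}\big)^k$.

There are at most $(N^2Q)^k$ choices of the set, the powers, and the classes. The total probability is at most $\sum_{k\ge2}(1.3N^{-8})^k\le N^{-15}$. $\square$

**Lemma 4.** *There is a function $\beta:\mathcal S\to[0,N]$ of the cross gains, with $\mathbb E_\pi\beta\le N^{-14}$, for which the following holds. Take any state $\mathbf s$, any record valid at $\mathbf s$, and any $\mathbf X\ge\mathbf0$. Prune the record at $\mathbf s'\sim P(\mathbf s,\cdot)$ with backlog $\mathbf X$. Then its new score $\mathbf v^-$ satisfies*

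$$\mathbb E[\mathbf X\cdot(\mathbf v-\mathbf v^-)]\le r\sum_lX_ld_l\big(8\bar e_l+9+4L+4\beta(\mathbf s)\big).$$

*Proof.* The transition matrix of each gain can be written as $(1-r)\,\mathrm{Id}+rP'_{lj}$, where $P'_{lj}$ is stochastic and preserves the stationary law. Generate $\mathbf s'$ as follows. Draw $h_{lj}\sim P'_{lj}(s_{lj},\cdot)$ independently. Mark each entry independently with probability $r$, and replace the marked entries of $\mathbf s$ by those of $\mathbf h$.

Put $\beta(\mathbf s)=N\Pr(\Lambda(\mathbf s,\mathbf h)>L\mid\mathbf s)$, so that $\mathbb E[\Lambda\mid\mathbf s]\le L+\beta(\mathbf s)$. If $\mathbf s\sim\pi$, then $\mathbf h\sim\pi$, and Lemma 3 gives $\mathbb E_\pi\beta\le N^{-14}$.

All sums below range over active links. Put $a_{lj}=c_{\tau_l}(h_{lj}I_j)$, and let $\mathcal C_l$ be the set of active $j\ne l$ for which $(l,j)$ is marked. Consider

$$\mathcal K=\{j\in\mathcal C_l:\ w_j\le w_la_{lj}\}.$$

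Since (3) held at $\mathbf s$, monotonicity and subadditivity show that both $\eta_l(\mathcal K)$ and $\eta'_l(\mathcal K)$, evaluated at $\mathbf s'$, are at most $\sum_{j\in\mathcal C_l\setminus\mathcal K}a_{lj}$. Each minimum in (5) is therefore at most $\sum_{j\in\mathcal C_l}\min\{w_j,w_la_{lj}\}$.

A link $j$ that lies in a chosen set, or whose direct gain changes, loses weighted score at most $w_j$. Any other link loses at most $w_j$ times its reduction in credit. There are two problems per link, each solved within a factor of two. Averaging over the marks, we get

$$\mathbb E[\mathbf X\cdot(\mathbf v-\mathbf v^-)\mid\mathbf h]\le r\sum_lw_l+4r\sum_{l\ne j}\min\{w_j,w_la_{lj}\}.\tag{16}$$

For $0<x<\max_lw_l$, let $\omega(x)$ be the pattern with set $\mathcal A_x=\{l:w_l>x\}$, the powers of the record, and thresholds $z_l=\tau_lx/w_l$. For every $y\ge0$,

$$\min\{w_j,w_lc_{\tau_l}(y)\}>x\iff l,j\in\mathcal A_x\ \text{ and }\ y>z_l.$$

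Integrating over $x$, and using this equivalence for both $\mathbf h$ and $\mathbf s$, gives

$$\begin{aligned}\sum_{l\ne j}\min\{w_j,w_la_{lj}\}&=\int n_{\omega(x)}(\mathbf h)\,dx\\&\le\int\big(2n_{\omega(x)}(\mathbf s)+\Lambda|\mathcal A_x|\big)\,dx\\&\le\sum_lw_l\big(2e_l(\mathbf s,\mathbf I)+\Lambda\big).\end{aligned}$$

By (3), $e_l(\mathbf s,\mathbf I)\le\bar e_l+1$. Substitute into (16) and average over $\mathbf h$. $\square$

**Lemma 5.** *Let $0\le H<G\le1\le B$, and let $\boldsymbol\xi:\mathcal S\to[0,4ND_{max}]^N$ satisfy $\mathbb E_\pi\boldsymbol\xi\le H\mathbf m$. Suppose that vectors $\mathbf v_t\in[0,D_{max}]^N$, determined by the end of slot $t$, satisfy (12). Put $\theta=(G-H)/B$. Then (10) holds for every $\varsigma<1$ and $\mathbf a\in\varsigma\theta\Gamma$.*

*Proof.* By convexity,

$$B\mathbf a+H\mathbf m+(1-\varsigma)(G-H)\mathbf m\in G\Gamma.$$

Hence there are vectors $\bar{\mathbf D}(\mathbf s)\in\mathrm{conv}\{\mathbf D(\mathbf s,\mathbf I):\mathbf I\in\mathcal I\}$ for which $\mathbf f=(G\bar{\mathbf D}-\boldsymbol\xi)/B$ has stationary mean

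$$\bar{\mathbf f}\ge\mathbf a+(1-\varsigma)\theta\mathbf m.$$

The function $\boldsymbol\chi=\sum_{k\ge0}(P^k\mathbf f-\bar{\mathbf f})$ satisfies $\boldsymbol\chi-P\boldsymbol\chi=\mathbf f-\bar{\mathbf f}$ and $\|\boldsymbol\chi\|_\infty\le(4N+1)D_{max}T$. Define

$$\mathbf y_t=\frac GB\bar{\mathbf D}(\mathbf s_t)-\frac{\mathbf v_t}{\delta B}-\boldsymbol\chi(\mathbf s_t),\qquad V_t=\tfrac12\|\mathbf X_t\|_2^2+\mathbf X_t\cdot\mathbf y_t.$$

Then $\|\mathbf y_t\|_\infty\le CD_{max}(\delta^{-1}+NT)$, so $V_t$ is bounded below.

Since $\mathbf X_{t+1}\cdot\bar{\mathbf D}(\mathbf s_{t+1})\le W_{t+1}$, inequality (12) and the equation for $\boldsymbol\chi$ give

$$\mathbb E_t[\mathbf X_{t+1}\cdot(\mathbf y_{t+1}-\mathbf y_t)]\le\mathbf X_{t+1}\cdot(\mathbf D_t-\bar{\mathbf f}).$$

The queue recursion gives

$$\tfrac12\mathbb E\big[\|\mathbf X_{t+1}\|_2^2-\|\mathbf X_t\|_2^2\big]\le\mathbb E[\mathbf X_t\cdot(\mathbf a-\mathbf D_t)]+\tfrac N2(A_{max}^2+D_{max}^2).$$

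Write $\boldsymbol\Delta_t=\mathbf X_{t+1}-\mathbf X_t$, so that $\mathbb E\|\boldsymbol\Delta_t\|_1\le N(A_{max}+D_{max})$. Combining the last two displays,

$$\begin{aligned}\mathbb E[V_{t+1}-V_t]&\le\mathbb E[\mathbf X_t\cdot(\mathbf a-\bar{\mathbf f})]+\mathbb E[\boldsymbol\Delta_t\cdot(\mathbf D_t-\bar{\mathbf f}+\mathbf y_t)]+\tfrac N2(A_{max}^2+D_{max}^2)\\&\le-\frac{(1-\varsigma)\theta\nu}N\,\mathbb E\|\mathbf X_t\|_1+C'N(\delta^{-1}+NT).\end{aligned}$$

Sum over $t<n$, divide by $n$, and let $n\to\infty$ to obtain (10). $\square$

## REFERENCES

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Autom. Control*, 1992.

[2] L. Tassiulas, "Linear complexity algorithms for maximum throughput in radio networks and input queued switches," in *Proc. IEEE INFOCOM*, 1998.

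[3] M. Lotfinezhad, B. Liang, and E. S. Sousa, "On stability region and delay performance of linear-memory randomized scheduling for time-varying networks," arXiv:0903.0604, 2009.

[4] A. Eryilmaz, R. Srikant, and J. R. Perkins, "Stable scheduling policies for fading wireless channels," *IEEE/ACM Trans. Netw.*, 2005.

[5] P. Giaccone, B. Prabhakar, and D. Shah, "Randomized scheduling algorithms for high-aggregate bandwidth switches," *IEEE J. Sel. Areas Commun.*, 2003.

[6] E. Modiano, D. Shah, and G. Zussman, "Maximizing throughput in wireless networks via gossiping," in *Proc. ACM SIGMETRICS*, 2006.

[7] H.-W. Lee, E. Modiano, and L. B. Le, "Distributed throughput maximization in wireless networks via random power allocation," *IEEE Trans. Mobile Comput.*, 2012.

[8] H. Ju, B. Liang, J. Li, and X. Yang, "Dynamic power allocation for throughput utility maximization in interference-limited networks," *IEEE Wireless Commun. Lett.*, 2013.

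[9] O. Goussevskaia, M. M. Halldórsson, and R. Wattenhofer, "Algorithms for wireless capacity," arXiv:1203.0536, 2012.

[10] J. Dams, M. Hoefer, and T. Kesselheim, "Scheduling in wireless networks with Rayleigh-fading interference," in *Proc. ACM SPAA*, 2012.

[11] M. M. Halldórsson and T. Tonoyan, "Wireless link capacity under shadowing and fading," arXiv:1706.05269, 2017.

[12] Y. Peres, "Noise stability of weighted majority," arXiv:math/0412377, 2004.

[13] G. R. Grimmett and C. J. H. McDiarmid, "On colouring random graphs," *Math. Proc. Cambridge Philos. Soc.*, 1975.

[14] J. Csirik, J. B. G. Frenk, M. Labbé, and S. Zhang, "Heuristics for the 0–1 min-knapsack problem," *Acta Cybernetica*, 1991.

[15] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge Univ. Press, 2009.
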